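# Probabilistic Slots Are Identifiable under Arbitrary Local Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slot model describes objects only if the data determine its slots. Existing slot guarantees based on the latent distribution require a finite Gaussian mixture prior and a piecewise affine decoder. We show that a limited receptive field can replace both requirements. The latent model of probabilistic slot attention is identifiable under every measurable decoder that is local and locally invertible, up to a permutation of the slots and a shared permutation, scaling and shift of their coordinates. Four image tiles, each rendered by an arbitrary injective network, are enough. We then identify the slots of solid objects that occlude one another, with no parametric assumption on the slots. Finally, for stochastic patchwise decoders, we identify the slots, masks and number of objects from $N$ patches. For scenes with up to $K$ objects, the threshold $N\ge 2K+1$ is sharp.

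## 1 Introduction

Breaking a scene into objects is widely seen as a prerequisite for generalizing to new combinations of them [5]. Slot attention [20] often finds such a decomposition without labels. The theoretical question is whether two slot models that fit the same images must find the same objects.

Kori et al. [15] approached this question through the latent distribution. Their probabilistic slot attention (PSA) treats the features of each image as draws from that image's own Gaussian mixture, whose components are the slots. Their guarantee applies a theorem of Kivva et al. [14] to the concatenated slots. It therefore needs a finite Gaussian mixture over scenes and a piecewise affine, weakly injective decoder. They list these decoder conditions, permutation invariance and occlusion as limitations.

We use a different property of the same model: an image has many features but few slots. This gives linear identities in the law of the features, each involving only a few sites. When the decoder is local, such an identity involves only part of the image. The rest of the image can then stand in for the unobserved scene, and an identity that holds on average must hold scene by scene.

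**Table 1.** Routes to unsupervised identifiability. Assumptions are listed in Appendix A.

| Method | Latent structure | Decoder | Identified |
|---|---|---|---|
| [2, 3, 18] | support conditions | smooth, restricted interactions | slots, up to diffeomorphisms |
| [14, 15, 25] | finite Gaussian mixture | piecewise affine | latents, up to affine maps |
| **Theorem 2** | PSA, any scene prior whose support has interior | measurable, local | features, slots, slot coordinates |
| **Theorem 3** | solid occluding objects, nonparametric | measurable, local | slot distributions |
| **Theorem 4** | any mask shapes, nonparametric | stochastic, patchwise | slots, masks, object count |

**Contributions.** **(i)** We prove that exchangeability alone undoes an arbitrary local mixing of the features (Theorem 1), and deduce identifiability of PSA with per-slot variances (Theorem 2). **(ii)** We identify slots from single images under occlusion and non-additive rendering together (Theorem 3). **(iii)** We determine how many patches are needed to identify an unknown number of nonparametric objects (Theorem 4 and §6).

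These results do not contain the statement of [15]. The decoder there may be global and reads the slots directly. Ours reads the features, as in the graphical model of [15, Fig. 2b]. Some restriction on the decoder is unavoidable (§6).

## 2 Related Work

**Identifiable Representation Learning.** Unrestricted nonlinear mixtures are not identifiable [10]. Observed auxiliary variables restore identifiability through likelihood ratios [9, 13], and Reizinger et al. [23] interpret such results through exchangeability. Temporal or spatial dependence can replace the auxiliary variable when each site is mixed separately [6, 7]. Morioka and Hyvärinen [22] allow separate mixing within known groups. For unstructured samples, Kivva et al. [14] treat piecewise affine decoders, and Wu [25] removes their injectivity and continuity conditions. Manring and Huang [21] pair analytic decoders with non-smooth source densities. Our decoders mix neighbouring sites, may differ from site to site, and need no regularity.

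**Object-Centric Learning.** Brady et al. [2] let each pixel depend on one slot, and Lachapelle et al. [18] assume additivity. Interaction asymmetry [3] permits low-order polynomial interactions between slots. Kori et al. [16] address occlusion using several views and the decoder assumptions of [15].

**Nonparametric Mixtures.** Three conditionally independent measurements identify many latent class models [1, 17], and Hu and Schennach [8] study continuous latent variables. Vandermeulen and Scott [24] identify $m$ fixed components from groups of $2m-1$ samples known to share a component. In Theorem 4 the components form a continuum, and it is unknown which patches share one.

Three ideas in our proofs have precedents. Doubling a sample to obtain a square is in the spirit of the determinedness results of [24]. Lemma 2 combines the likelihood ratios of [9, 13] with Hellinger transforms [19]. The link between product measures and additive conserved quantities is familiar for cellular automata [11].

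## 3 Background

**Notation.** An image has $N$ sites, which are the vertices of a fixed graph. We write $B_r(n)$ for the ball of radius $r$ around site $n$, and $z_A=(z_n)_{n\in A}$. All spaces are standard Borel and all maps are Borel. The pushforward of $P$ by $f$ is $f_\sharp P$. Measures are *equivalent* if they have the same null sets.

**Probabilistic Slot Attention.** A *PSA model with $K$ slots* draws parameters $(\pi_k,\mu_k,\Sigma_k)_{k\le K}$ from a *scene prior*, with each $\Sigma_k$ diagonal and positive definite. It then draws features in $\mathbb R^d$:

$$z_1,\dots,z_N\ \overset{\text{iid}}{\sim}\ G=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k). \tag{1}$$

Weights may vanish, so the number of objects may vary. Slots are inferred by fitting (1) to the features of an image. With identity projections, the algorithm of [15] is expectation maximization (EM) for this mixture.

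## 4 Slot Models with Local Decoders

**Slot Models.** Each value $s$ in a slot space $S$ specifies a feature distribution $P_s$. A *slot model with $K$ slots* draws a random field $\theta\in S^N$ with at most $K$ distinct values, and generates

$$z_n\mid\theta\ \sim\ P_{\theta_n}\quad\text{independently},\qquad x=f_d(z).$$

The distinct values of $\theta$ are the slots, and its level sets are the visible masks. Slots carry no labels, so the image is invariant to permuting them. PSA is the case in which sites choose their slots independently with probabilities $\pi$.

**Local Decoders.** A decoder $f_d$ is *local* if it has a left inverse $f_e$, the encoder, and the $n$th output of each map depends only on the inputs in $B_1(n)$. The graph thus encodes the receptive field. There are two main examples.

- Join grid sites within distance $r$. Stacks of convolutional coupling layers with total radius $r$ are local, whatever their activations.
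- Cut the image into tiles and join sites in the same tile. Any injective map may be used on each tile.

Under (1), every pixel can depend nonlinearly on every object.

**Occlusion.** Stacking opaque shapes produces spatially coherent masks. For these we require that $K$ objects can each show a solid piece without holes (Assumption 5). The slots then describe appearance, while geometry and depth act through the masks.

## 5 Theory: Slot Identifiability Results

Throughout, a *true* model and a *learned* model have the same image law. Primes mark the learned model, and $w=f_e'(x)$ denotes its features.

**Definition 1** ($\sim_s$-equivalence, after [15]). Two slot representations are $\sim_s$-equivalent if $s_k'=Hs_{\tau(k)}+c$, where $\tau$ is a permutation and the injective matrix $H$ and vector $c$ are common to all slots and images.

**Theorem 1 (Exchangeability Identifies Features).** *Let both decoders be local, with $|B_8(n)|\le N/4$ for all $n$. Suppose the true features are i.i.d. given the scene and scenes are informative (Assumption 3). If the law of $w$ is exchangeable, there is one map $\psi$, injective off a null set, such that almost surely*

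$$w_n=\psi(z_{\sigma(n)})\quad\text{for all }n,$$

*where $\sigma$ is an image-dependent permutation with $\sigma(n)\in B_2(n)$.*

*Proof sketch.* The proof is in Appendix C. Swapping two learned features preserves the image law and involves at most half of the true features. Repeating a test on the other half shows that the swap preserves the law given each scene. The learned features are therefore i.i.d. given the scene, and likelihood ratios recover their multiset.

**Theorem 2 ($\sim_s$-Identifiability of PSA).** *Let both models be PSA models with local decoders, and let $|B_8(n)|\le N/4$ for all $n$. Suppose the true model has $K\ge2$ slots and the support of its scene prior has nonempty interior. Let the learned model have any scene prior, $K'\le K$ slots and dimension $d'\ge3$. If $N\ge8K$, then $K'=K$, $d'=d$, and almost surely*

$$w_n=Hz_{\sigma(n)}+c\quad\text{for all }n.$$

*Here $H$ is a permutation matrix times an invertible diagonal matrix, and $\sigma$ is as in Theorem 1.*

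*Proof sketch.* The proof is in Appendix C. After Theorem 1, polynomial identities satisfied by the learned mixtures hold for $\psi_\sharp G$. Rank identities force $\psi$ to send each diagonal Gaussian to a product measure. A determinant identity forces that product to be Gaussian.

*Remark 1.* On almost every image, the likelihood of $w$ at $(\pi_k,H\mu_k+c,H\Sigma_kH^\top)_k$ is a constant multiple of the likelihood of $z$ at $(\pi_k,\mu_k,\Sigma_k)_k$. The EM fixed points of the two models therefore correspond, and corresponding slots are $\sim_s$-equivalent. Their attention masks agree up to $\sigma$. Moving features within a tile shows that $\sigma$ cannot be removed. The bound on $|B_8(n)|$ holds for four equal tiles.

Call a site $n$ *interior* if $\theta$ is constant on $B_2(n)$.

**Theorem 3 (Identifiability under Occlusion).** *Let the true model have $K$ slots, a local decoder, complete slot distributions and solid objects (Assumptions 1, 4, 5). Let the learned model be any slot model with a local decoder and $K'\le K$ slots. Then $K'=K$, and there is an injective map $s\mapsto Q_s$ with the following properties.*

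*(a) Render any field $\theta\in S^N$ with the true model, including fields that never occur in the data. The learned features at its interior sites are independent, with $w_n\sim Q_{\theta_n}$.*

*(b) Suppose the $P_s$ are equivalent and countably many of their likelihood ratios separate points. Then, for a reference slot $s_0$, one map $\varphi$ satisfies*
$$\varphi_\sharp Q_s=P_s,\qquad \frac{dQ_s}{dQ_{s_0}}=\frac{dP_s}{dP_{s_0}}\circ\varphi\qquad\text{for all }s.$$

*(c) Suppose $P_s=\mathcal N(s,\Sigma)$, where $S\subseteq\mathbb R^d$ has nonempty interior, and the learned slot distributions are $\mathcal N(t,\Sigma')$. Here $\Sigma,\Sigma'$ are fixed and positive definite. Then $Q_s=\mathcal N(Hs+c,\Sigma')$ with $H$ injective.*

*Proof sketch.* The proof is in Appendix D. Among any $K+1$ sites, two share a learned slot, so a determinant vanishes. Place two of the sites in one true object and one in each of the others. The determinant forces the learned features of the first object to be i.i.d.

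*Remark 2.* Locality by itself would let the learned features of an object form a correlated, position-dependent texture. The theorem says that they form a single cluster, which depends on neither position nor the rest of the scene. In Theorems 2 and 3, the condition $K'\le K$ can be dropped if the remaining hypotheses also hold with the roles of the models exchanged.

For the last theorem, patches are observed directly: $x_n\mid\theta\sim P_{\theta_n}$ independently. The unknown kernel $P$ absorbs any shared patchwise decoder, which may be noisy and non-injective.

**Theorem 4 (Sharp Threshold for Slots, Masks and Object Count).** *Let two patchwise models with $K$ and $K'$ slots be complete and have bounded dependence (Assumptions 4, 6). If $N\ge K+K'+1$, there is a map $\eta:S\to S'$, injective off a null set, such that $P'_{\eta(s)}=P_s$ for almost every $s$ and*

$$\big((\eta(\theta_n))_n,\ x\big)\ \overset{d}{=}\ (\theta',x).$$

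*In particular, the two models have the same posterior over masks and object counts. The class of such models with at most $K$ slots is identifiable in this sense if and only if $N\ge2K+1$.*

*Proof sketch.* The proof is in Appendix E, and the lower bound is in §6. Pairs of patches give a linear isomorphism between functions on the two slot spaces. Using $K$ patches to locate the true slots and $K'+1$ to test the learned ones shows that this isomorphism is sparse. Triples of patches then show that it comes from a map of slots.

## 6 Counterexamples

**Locality Cannot Be Dropped.** The Darmois construction [10] maps the features of any PSA model bijectively to i.i.d. standard Gaussians, which form a one-slot model. This map is triangular, so even autoregressive decoders fail when their context is unlimited.

**$2K$ Patches Are Too Few.** Let slots and patches lie in $[0,1]$. Put $e_j(s)=\sqrt2\cos(\pi js)$, and let $P_s$ have density

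$$p(y\mid s)=1+\sum_{j\ge1}8^{-j}e_j(s)e_j(y).$$

Define $p'$ by exchanging $e_1(s)$ and $e_2(s)$. Both densities are positive. Both kernels are complete, because cosine moments determine a finite signed measure on $[0,1]$. Orthonormality gives $\int P_s^{\otimes r}ds=\int P_s'^{\otimes r}ds$ for $r=1,2$.

If $N\le2K$, fix $\lceil N/2\rceil$ masks of size at most two and give them independent uniform slots. Assumption 6 holds, and the two image laws agree. But $P_s=P'_t$ forces $\cos\pi s=\cos2\pi t$ and $\cos2\pi s=\cos\pi t$. This implies $\cos\pi s=\cos4\pi s$, which has finitely many solutions. So no map $\eta$ exists, which proves the lower bound in Theorem 4.

**The Slot Bottleneck Is Needed.** Keep the kernel $p$, with any fixed masks and independent uniform slots. Build a second model with the positive, complete kernel $2p-1$. In it, replace each $\theta_n$ independently, with probability $1/2$, by a fresh uniform slot. The image law is unchanged and Assumption 6 holds with $K'=N$, but the objects have been broken apart.

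## 7 Discussion

The per-image mixture structure of PSA identifies slots without an algebraic restriction on the decoder or a parametric prior over scenes. A small number of slots and a limited receptive field do the work. Permutation invariance causes no difficulty, because the arguments never order the slots.

**Limitations & Future Work.** Our results concern exact population fits and give no sample or optimization bounds. They do not cover global attention, and they assume that the features of an object are conditionally i.i.d. Theorem 3 says nothing about sites near a boundary. Gaussians with freely varying means and variances are not complete, so we handle free variances only under the independent assignments of (1). We do not know whether fewer than four tiles suffice, or whether Theorem 2 survives surplus slots under an arbitrary learned prior.

## References

[1] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

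[2] J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.

[3] J. Brady et al. Interaction asymmetry: a general principle for learning composable abstractions. *ICLR*, 2025.

[4] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 1936.

[5] K. Greff, S. van Steenkiste, J. Schmidhuber. On the binding problem in artificial neural networks. arXiv:2012.05208.

[6] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.

[7] H. Hälvä, J. So, R. Turner, A. Hyvärinen. Identifiable feature learning for spatial data with nonlinear ICA. arXiv:2311.16849.

[8] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

[9] A. Hyvärinen, H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

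[10] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.

[11] J. Kari, S. Taati. Statistical mechanics of surjective cellular automata. *J. Stat. Phys.*, 2015.

[12] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

[14] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

[15] A. Kori, F. Locatello, A. Santhirasekaram, F. Toni, B. Glocker, F. De Sousa Ribeiro. Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*, 2024.

[16] A. Kori, F. Toni, B. Glocker. Identifiable object representations under spatial ambiguities. arXiv:2506.07806.

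[17] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.

[18] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

[19] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[20] F. Locatello et al. Object-centric learning with slot attention. *NeurIPS*, 2020.

[21] I. Manring, K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

[22] H. Morioka, A. Hyvärinen. Causal representation learning made identifiable by grouping of observational variables. *ICML*, 2024.

[23] P. Reizinger, S. Guo, F. Huszár, B. Schölkopf, W. Brendel. Identifiable exchangeable mechanisms for causal structure and representation learning. *ICLR*, 2025.

[24] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

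[25] P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.

## A List of Assumptions

**Assumption 1 (Local Decoder).** There is an encoder with $f_e\circ f_d=\mathrm{id}$. The $n$th output of each of $f_d$ and $f_e$ depends only on the inputs in $B_1(n)$.

**Assumption 2 (Limited Range).** $|B_8(n)|\le N/4$ for every site $n$.

**Assumption 3 (Informative Scenes).** The features are i.i.d. given a random distribution $G$, whose possible values are nonatomic and mutually equivalent. Every probability-one set of these values contains a sequence $G_0,G_1,\dots$ with the following property. For some version of $T=(\log dG_j/dG_0)_{j\ge1}$, the sum $\sum_nT(z_n)$ determines the multiset $\{z_1,\dots,z_N\}$.

**Assumption 4 (Completeness).** The map $m\mapsto\int P_s\,m(ds)$ is injective on finite signed measures on $S$.

*Remark 3.* Completeness holds when a feature is an injective function of $s+\varepsilon$ and the noise $\varepsilon$ has a nowhere vanishing characteristic function.

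**Assumption 5 (Solid Objects).** The graph is connected, $S$ is an infinite Polish space, and $s\mapsto P_s$ is continuous in total variation. For every site $v_1$ there are sites $v_2,\dots,v_K$ such that:

1. The balls $B_{17}(v_k)$ are disjoint, and their shells $B_{17}(v_k)\setminus B_{16}(v_k)$ are nonempty.
2. The event $\Omega$ that $\theta$ is constant on each shell has positive probability.
3. On $\Omega$, almost surely $\theta$ is constant on each ball $B_{17}(v_k)$.
4. Given $\Omega$, the $K$ values on these balls have full support in $S^K$.

*Remark 4.* Condition 3 says that objects have no small holes. On a grid it holds for opaque rectangles too large to fit inside a ball, stacked in any depth order. Condition 4 permits strong dependence between objects.

**Assumption 6 (Bounded Dependence).** There is a nonatomic probability measure $\Lambda$ on $S$ with the following property. For each partition of the sites into $k\le K$ masks, restrict the law of the $k$ slots to the event that these are the masks. This restriction has a bounded density with respect to $\Lambda^{\otimes k}$. For at least one partition into $K$ masks, the density is also bounded away from zero.

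## B Two Lemmas on Local Maps

Suppose both decoders are local. Put $h=f'_e\circ f_d$ and $\bar h=f_e\circ f'_d$. The $n$th output of either map depends only on the inputs in $B_2(n)$.

The common image law is concentrated on images reconstructed exactly by both models. Hence $w=h(z)$ has the law of the learned features, and almost surely

$$\bar h(h(z))=z,\qquad h(\bar h(w))=w. \tag{2}$$

**Lemma 1 (Local Independence Suffices).** *Let $z$ have independent entries, let $w=h(z)$, and suppose $\bar h(w)=z$ almost surely. If each $w_n$ is independent of $w_{B_8(n)\setminus\{n\}}$, then $w$ has independent entries.*

*Proof.* Fix $n$, write $B_r=B_r(n)$, and set $V=(w_{B_4\setminus\{n\}},z_{B_6\setminus B_2})$. By locality of $\bar h$, $V$ is a function of $w_{B_8\setminus\{n\}}$, so it is independent of $w_n$. By locality of $h$, the pair $(w_n,V)$ is a function of $z_{B_6}$, so it is independent of $z_{B_6^c}$.

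Hence $w_n$ is independent of $(V,z_{B_6^c})$. This pair determines every $w_m$ with $m\ne n$, since $B_2(m)$ misses $B_2$ when $m\notin B_4$. ∎

**Lemma 2 (From Products to Factors).** *Let $G_0,G_1,\dots$ be equivalent, with $T=(\log dG_j/dG_0)_{j\ge1}$ injective. Suppose $h_\sharp G_j^{\otimes N}=Q_j^{\otimes N}$ for all $j$, and $\bar h\circ h=\mathrm{id}$ almost everywhere for $G_0^{\otimes N}$. Then there is a map $\varphi$ with $\varphi_\sharp Q_0=G_0$ and $\log dQ_j/dQ_0=T_j\circ\varphi$. Moreover, $G_0^{\otimes N}$-almost surely,*

$$\sum_nT(z_n)=\sum_nT(\varphi(w_n)).$$

*Proof.* The $Q_j$ are equivalent because their $N$th powers are. Put $T'=(\log dQ_j/dQ_0)_{j\ge1}$. An invertible map preserves likelihood ratios, so $\sum_nT(z_n)=\sum_nT'(w_n)$ almost surely.

For finitely supported $\alpha\ge0$ with $\sum_j\alpha_j\le1$, independence gives

$$\Big(\int e^{\alpha\cdot T}dG_0\Big)^N=\Big(\int e^{\alpha\cdot T'}dQ_0\Big)^N.$$

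Both integrals are positive, and they are finite by Hölder's inequality. Thus the Laplace transforms of all finite-dimensional marginals agree on open sets, and $T_\sharp G_0=T'_\sharp Q_0$. An injective Borel map has Borel range and a Borel inverse [12, Cor. 15.2]. Take $\varphi=T^{-1}\circ T'$. ∎

## C Proofs for Exchangeable Features

### Proof of Theorem 1

*Step 1: swaps preserve each scene.* Let $\tau$ exchange sites $i$ and $j$, and put $R=\bar h\circ\tau\circ h$. Since $w$ is exchangeable, $R(z)$ has the law of $z$.

Let $U=B_6(i)\cup B_6(j)$, so that $|U|\le N/2$. By (2), $R$ almost surely changes only entries in $B_2(i)\cup B_2(j)$. Their new values depend only on $z_U$. Thus $R(z)=(\rho(z_U),z_{U^c})$ almost surely, for some map $\rho$.

For a bounded real function $F$, put $\Delta=F-F\circ\rho$. Then $\mathbb E[\Delta(z_U)\Psi(z_{U^c})]=0$ for every bounded $\Psi$. Choose $U'\subseteq U^c$ of the same size as $U$, and take $\Psi=\Delta(z_{U'})$. This gives

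$$\mathbb E\Big(\int\Delta\,dG^{\otimes|U|}\Big)^2=0.$$

Let $F$ range over a countable class that determines measures. We find that $R$ preserves $G^{\otimes N}$ for almost every $G$.

Also $h(R(z))=\tau w$ almost surely, by (2) and exchangeability. So $w$ is exchangeable given $G$, for almost every $G$.

*Step 2: $w$ is i.i.d. given the scene.* Fix such a $G$ for which (2) also holds. By locality, $w_n$ is independent of the entries of $w$ outside $B_4(n)$. There are at least $3N/4$ of these. By exchangeability, $w_n$ is independent of any set of at most $3N/4$ other entries, including $w_{B_8(n)\setminus\{n\}}$. Lemma 1 and exchangeability give $h_\sharp G^{\otimes N}=Q_G^{\otimes N}$ for some $Q_G$.

*Step 3: recovering the features.* Choose $G_0,G_1,\dots$ among these scenes as in Assumption 3. Applied to constant multisets, that assumption shows that $T$ is injective. Lemma 2 now gives a map $\varphi$ with

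$$\{\varphi(w_n)\}_n=\{z_n\}_n\quad\text{as multisets.}$$

This holds $G_0^{\otimes N}$-almost surely, and hence under the true law.

Work under $G_0^{\otimes N}$. The $z_n$ are distinct. Given their multiset, $w=h(z)$ takes at most $N!$ values, while the i.i.d. vector $(\varphi(w_n))_n$ takes all $N!$ orderings. So $w$ is a function of $(\varphi(w_n))_n$.

The $w_n$ are i.i.d., so this conditional point mass is the product of the laws of $w_n$ given $\varphi(w_n)$. Therefore $w_n=\psi(\varphi(w_n))$ for one map $\psi$, and $\varphi\circ\psi=\mathrm{id}$ almost everywhere. This proves $w_n=\psi(z_{\sigma(n)})$.

Finally, $\varphi(w_n)$ is independent of $z_m$ for $m\notin B_2(n)$. Since $G_0$ is nonatomic, $\sigma(n)\in B_2(n)$ almost surely. ∎

### Proof of Theorem 2

*Step 1: scenes are informative.* In a probability-one set of parameters, choose $G_0,G_1,\dots$ dense in the support of the prior. Identify each mixture with its continuous density.

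If $\sum_nT(z_n)=\sum_nT(\tilde z_n)$, then $\prod_nG(z_n)=\kappa\prod_nG(\tilde z_n)$ for all $G=G_j$, with one constant $\kappa$. By continuity and analyticity, this holds for all parameters. Take $G=(1-t)\mathcal N(0,I)+t\mathcal N(\mu,I)$ and differentiate the logarithm at $t=0$. We get $\sum_ne^{\mu\cdot z_n}=\sum_ne^{\mu\cdot\tilde z_n}$ for all $\mu$, so the multisets agree.

Theorem 1 now supplies $\psi$ and its inverse $\varphi$. The vectors $w$ and $(\psi(z_n))_n$ are exchangeable and have the same multiset, so they have the same law. Comparing one-site marginals shows that $\psi$ identifies the Lebesgue null sets of $\mathbb R^d$ and $\mathbb R^{d'}$.

Write $G^\psi=\psi_\sharp G$. Since Gaussian convolution is injective on bounded functions, we have:

$(*)$ If a bounded $F$ is not almost everywhere zero, then $\int F\,dP^\psi\ne0$ for some $P=\mathcal N(\mu,I)$.

*Step 2: polynomial identities transfer.* Let $2r\le N$. Let $F$ be bounded, with $\int F\,dG'^{\otimes r}=0$ for every mixture $G'$ of $K'$ diagonal Gaussians. Compute

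$$\mathbb E\big[F(w_1,\dots,w_r)\,\overline{F(w_{r+1},\dots,w_{2r})}\big]$$

in both models. This gives $\mathbb E\,|\int F\,d(G^\psi)^{\otimes r}|^2=0$. The integral is analytic in the parameters of $G$, and it vanishes on the support of the prior. So it vanishes for every mixture $G$ of $K$ diagonal Gaussians.

*Step 3: each $P^\psi$ is a product measure.* Let $y$ denote a point of $\mathbb R^{d'}$. Fix a coordinate $i$, and define a bilinear form on $L^\infty(\mathbb R)\times L^\infty(\mathbb R^{d'-1})$ by

$$\beta_G(u,v)=\int u(y_i)v(y_{-i})\,dG^\psi(y).$$

For a mixture of $K'$ product measures, the corresponding form has rank at most $K'$. Applying Step 2 to its minors of order $K'+1$ gives $\operatorname{rank}\beta_G\le K'$.

If $G$ has fewer than $K$ components, adding one can raise the rank. To see this, choose nonzero $u,v$ with $\beta_G(u,\cdot)=0$ and $\beta_G(\cdot,v)=0$. By $(*)$, some Gaussian $P$ has $\beta_P(u,v)\ne0$. Take a maximal nonzero minor $\delta$ of $\beta_G$, and border it by $u$ and $v$. For $\beta_G+t\beta_P$ the bordered minor equals $t\delta\beta_P(u,v)+O(t^2)$, which is nonzero for small $t>0$.

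Start from any diagonal Gaussian $P$ and add $K-1$ components in this way. We obtain

$$\operatorname{rank}\beta_P+K-1\le K'\le K.$$

Thus $K'=K$ and $\beta_P$ has rank one. Since $i$ was arbitrary, $P^\psi$ is a product measure.

*Step 4: each $P^\psi$ is Gaussian.* Fix distinct coordinates $i,j,l$ and bounded functions $u_a,v_b$. Define

$$D(\omega)=\det\Big[\int e^{\mathrm i\omega y_i}u_a(y_j)v_b(y_l)\,dG^\psi(y)\Big]_{a,b\le K}.$$

For any mixture $\sum_k\pi_kQ_k$ of $K$ product measures in place of $G^\psi$, the matrix factors as $U\operatorname{diag}(\pi_k\chi_k(\omega))V^\top$. Here $U_{ak}=\int u_a(y_j)\,dQ_k$, $V_{bk}=\int v_b(y_l)\,dQ_k$, and $\chi_k$ is the characteristic function of $y_i$ under $Q_k$. Hence $D(\omega)=D(0)\prod_k\chi_k(\omega)$.

For Gaussian components the product is the exponential of a quadratic, so

$$D(\omega+3\xi)\,D(\omega+\xi)^3=D(\omega)\,D(\omega+2\xi)^3. \tag{3}$$

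This identity has degree $4K$ in the mixture. Since $N\ge8K$, Step 2 gives (3) for every $G^\psi$.

Let $P_1$ be any diagonal Gaussian, and put $u_1=v_1=1$. For $k=2,\dots,K$, choose nonzero $u_k,v_k$ whose integrals vanish under $P_1^\psi,\dots,P_{k-1}^\psi$. Then use $(*)$ to choose $P_k$ with $\int u_k(y_j)v_k(y_l)\,dP_k^\psi\ne0$. By Step 3, $U$ and $V$ are triangular with nonzero diagonals. With equal weights, $D(0)\ne0$.

By (3), the continuous logarithm of $\prod_k\chi_k$ has vanishing third differences near zero, so it is quadratic there. Thus $\prod_k\chi_k$ has the moments of a possibly degenerate Gaussian, and is Gaussian. Cramér's theorem [4] says that independent summands of a Gaussian variable are Gaussian. So $\chi_1$ is Gaussian. Since $i$ was arbitrary, $P_1^\psi$ is a diagonal Gaussian, and it is nondegenerate because it has a density.

*Step 5: $\psi$ is affine.* The log likelihood ratio of $\mathcal N(\mu,I)^\psi$ to $\mathcal N(0,I)^\psi$ is $\mu\cdot\varphi(y)-|\mu|^2/2$. By Step 4, each coordinate of $\varphi$ therefore agrees almost everywhere with a polynomial of degree at most two.

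Each coordinate is also Gaussian when $y\sim\mathcal N(0,I)^\psi$. A nonzero quadratic part would make its moment generating function infinite somewhere. So $\varphi$ is affine.

It is injective off a null set, and it sends a Gaussian to a nondegenerate one. Hence it is invertible, $d'=d$, and $\psi(z)=Hz+c$.

By Step 3, $H\Sigma H^\top$ is diagonal for every positive diagonal $\Sigma$. By linearity, this holds for every diagonal $\Sigma$. Each column of $H$ thus has exactly one nonzero entry. ∎

## D Proof for Occluding Objects

Write $\mathbb E_s$ for expectation when $z\sim P_s^{\otimes N}$ and $w=h(z)$.

First, $\bar h(h(z))=z$ holds $P_s^{\otimes N}$-almost surely for every $s$. Indeed, the equality at a site $v$ involves only $z_{B_4(v)}$. By (2) and Assumption 5, its failure probability vanishes for a dense set of $s$. That probability is continuous in $s$.

Fix sites $v_1,\dots,v_K$ as in Assumption 5.

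**Lemma 3 (Transfer to Solid Pieces).** *Let $J\subseteq\bigcup_kB_{14}(v_k)$. Let $F$ be bounded, with $\mathbb E[F(w_J)\mid\theta']=0$ in the learned model. For any $s_1,\dots,s_K\in S$, draw independent true features with law $P_{s_k}$ on $B_{16}(v_k)$. Then $F(h(z)_J)$ has mean zero.*

*Proof.* Put $U=\bigcup_kB_{16}(v_k)$. Conditional independence in the learned model makes $F(w_J)$ orthogonal to every bounded function of $w_{J^c}$. By locality, $z_{U^c}$ is a function of $w_{J^c}$, and $w_J$ is a function of $z_U$.

Let $\Phi(\theta_U)=\mathbb E[F(w_J)\mid\theta]$, and write $Pu(s)=\int u\,dP_s$. For all bounded $u_n$,

$$\mathbb E\Big[\Phi(\theta_U)\prod_{n\notin U}Pu_n(\theta_n)\Big]=0.$$

Completeness lets us replace the factors $Pu_n$, one at a time, by arbitrary bounded functions. Thus $\mathbb E[\Phi(\theta_U)\mid\theta_{U^c}]=0$.

The event $\Omega$ is determined by $\theta_{U^c}$, and on it so is $\theta_U$. Hence $\Phi(\theta_U)=0$ almost surely on $\Omega$. Full support and continuity give the claim for all $s_1,\dots,s_K$. ∎

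A *slice at $n$* is a signed measure of the form $\mathbb E_s[\Psi(w_A)\mathbf 1\{w_n\in\cdot\,\}]$, where $\Psi$ is bounded and $n\notin A$. Its *window* is $A\cup\{n\}$.

**Lemma 4 (Slices Span an Infinite-Dimensional Space).** *For every site $v$, the slices with window in $B_2(v)$, taken over all $s$, span an infinite-dimensional space.*

*Proof.* Suppose their span has a basis $m_1,\dots,m_p$. Choose bounded functions $u_i$ with $\int u_i\,dm_j=\delta_{ij}$. Expanding one site at a time gives, for bounded $g_n$,

$$\mathbb E_s\prod_{n\in B_2(v)}g_n(w_n)=\sum_{(i_n)}\Big(\mathbb E_s\prod_nu_{i_n}(w_n)\Big)\prod_n\int g_n\,dm_{i_n}.$$

So the laws of $w_{B_2(v)}$ lie in a finite-dimensional space independent of $s$. The measures $P_s$ are their images under the $v$th output of $\bar h$, so they too lie in a finite-dimensional space. This contradicts completeness, because $S$ is infinite. ∎

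### Proof of Theorem 3

*A determinant identity.* Take $r>K'$ slices $m_a$, at sites $n_a$, with multipliers $\Psi_a$. Suppose that:

- each window lies in one of the balls $B_{14}(v_k)$;
- the radius-two neighbourhoods of the windows are disjoint;
- slices in the same ball use the same $s$.

We claim that these slices are linearly dependent. For bounded $u_1,\dots,u_r$, put

$$F=\Big(\prod_a\Psi_a\Big)\det\big[u_b(w_{n_a})\big]_{a,b}.$$

The multipliers involve none of the sites $n_a$. So $\mathbb E[F\mid\theta']$ contains the factor $\det[\int u_b\,dP'_{\theta'_{n_a}}]$, which has two equal rows and vanishes. Lemma 3 and independence of the windows give $\det[\int u_b\,dm_a]=0$. Since the $u_b$ are arbitrary, the claim follows.

By Lemma 4 we can choose $K$ linearly independent slices, one in each $B_2(v_k)$. Hence $K'=K$.

*(a)* Fix $s$ and $n\in B_1(v_1)$. Choose $n'$ at distance 14 from $v_1$. Let $m_0$ be a slice at $n$ with window in $B_8(n)$, and let $m_1$ be the law of $w_{n'}$, both under $\mathbb E_s$. The radius-two neighbourhood of the first window lies in $B_{11}(v_1)$, which $B_2(n')$ misses.

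If $m_0,m_1$ were linearly independent, Lemma 4 would extend them to $K+1$ independent slices using $v_2,\dots,v_K$. This is impossible, so $m_0$ is a multiple of $m_1$. Comparing total masses gives

$$\mathbb E_s[\Psi\,\mathbf 1\{w_n\in\cdot\,\}]=\mathbb E_s[\Psi]\ m_1.$$

Thus $w_n$ is independent of $w_{B_8(n)\setminus\{n\}}$, and its law is the same for all $n\in B_1(v_1)$. Since $v_1$ is arbitrary and the graph is connected, all sites share one law $Q_s$. Lemma 1 gives

$$h_\sharp P_s^{\otimes N}=Q_s^{\otimes N}. \tag{4}$$

Applying $\bar h$ shows that $s\mapsto Q_s$ is injective. In any field $\theta$, the learned features at the interior sites of an object depend only on that object's true features. So (4) proves (a).

*(b)* Apply Lemma 2 to a dense sequence in $S$ that includes the separating family. Both $P_s$ and $Q_s$ are continuous in total variation, the latter by (4). The two identities therefore extend to all $s$.

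*(c)* Put $\gamma(\xi)=e^{\xi^\top\Sigma'\xi/2}$ and $g_s(\xi)=\gamma(\xi)\int e^{\mathrm i\xi\cdot y}\,dQ_s(y)$. Use the sites $(n_0,\dots,n_K)=(v_1,n',v_2,\dots,v_K)$ and the test

$$F=\det\big[\gamma(\omega_a+\xi_b)\,e^{\mathrm i(\omega_a+\xi_b)\cdot w_{n_a}}\big]_{a,b=0}^K,$$

with $\omega_0=\omega$ and all other $\omega_a=0$. Given learned means $t_a$ at these sites, its expectation is $\det[e^{\mathrm i\omega_a\cdot t_a}e^{\mathrm i\xi_b\cdot t_a}]$. Two rows are proportional, so this vanishes.

By Lemma 3, the functions $g_s(\omega+\cdot),g_s,g_{s_2},\dots,g_{s_K}$ are always linearly dependent. By (b) and completeness, the $g_s$ span an infinite-dimensional space. So the first two functions are proportional, and

$$g_s(\omega+\xi)=g_s(\omega)g_s(\xi).$$

Continuity and $g_s(-\xi)=\overline{g_s(\xi)}$ give $g_s(\xi)=e^{\mathrm i\xi\cdot t(s)}$ with $t(s)$ real. Thus $Q_s=\mathcal N(t(s),\Sigma')$.

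Part (b) now says that, for each $s$ and almost every $y$,

$$(t(s)-t(s_0))^\top\Sigma'^{-1}y=(s-s_0)^\top\Sigma^{-1}\varphi(y)+\text{const}.$$

Taking $d$ linearly independent differences $s-s_0$ shows that $\varphi$ is affine. Comparing coefficients of $y$ then shows that $t$ is affine. It is injective on a set with interior, so its linear part is injective. ∎

## E Proof of the Sharp Threshold

The lower bound in Theorem 4 was proved in §6. We now prove sufficiency. Assume $K\le K'$, so that $N\ge2K+1$. This loses nothing, because the map we construct is an isomorphism modulo null sets.

Until the last step, apply a uniformly random permutation to the sites of both models. This preserves Assumption 6 and equality of the image laws. Norms are taken with respect to $\Lambda$ or $\Lambda'$. The constant $M$ depends only on the two models and may change from line to line.

Write $Pu(s)=\int u\,dP_s$ for bounded $u$. Equality of the image laws says that

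$$\mathbb E\prod_nPu_n(\theta_n)=\mathbb E\prod_nP'u_n(\theta'_n). \tag{5}$$

By completeness, the functions $Pu$ are dense in $L^2(\Lambda)$. Each $\theta_n$ has a bounded density. Thus an expectation $\mathbb E\prod_nf_n(\theta_n)$ is $L^2$-continuous in any one factor, provided the others are bounded except for at most one in $L^2$.

Splitting according to which sites share a slot gives

$$\mathbb E f(\theta_1)g(\theta_2)=\int a_2fg\,d\Lambda+\langle Cf,g\rangle, \tag{6}$$

$$\Big|\mathbb E f(\theta_1)g(\theta_2)q(\theta_3)-\int a_3fgq\,d\Lambda\Big|\le M\,r(f,g)\,\|q\|_2, \tag{7}$$

where

$$r(f,g)=\|fg\|_1+\|f\|_1\|g\|_2+\|f\|_2\|g\|_1.$$

Here $a_2,a_3$ are bounded and nonnegative, and $C$ has a bounded kernel, so it is compact. The same formulas hold in the learned model.

Consider the partition whose density is bounded below in Assumption 6. In both models it has a mask with at least two sites, so $a_2$ and $a_2'$ are bounded away from zero. In the true model it has a mask with at least three sites, so $a_3$ is bounded away from zero as well.

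**Lemma 5 (Locating All Slots).** *Let $j+K\le N$. Let $f_1\in L^2(\Lambda)$, and let $f_2,\dots,f_j$ be bounded. Suppose that*

$$\mathbb E\Big[\prod_{n\le j}f_n(\theta_n)\prod_{n>j}Pu_n(\theta_n)\Big]=0$$

*for all bounded $u_n$. Then $f_1\cdots f_j=0$ almost everywhere.*

*Proof.* By density, $\mathbb E[\prod_{n\le j}f_n(\theta_n)\mid\theta_{j+1},\dots,\theta_N]=0$. If the conclusion fails, there is a set $A$ of positive measure on which each $f_n$ has a constant nonzero sign.

With positive probability, $\theta_{j+1},\dots,\theta_{j+K}$ are distinct and lie in $A$. On this event every $\theta_n$ lies in $A$, since there are at most $K$ slots. The product then has a constant nonzero sign, which is a contradiction. ∎

*Step 1: an isomorphism of $L^2$ spaces.* Let $\Gamma$ be the closure of $\{(Pu,P'u)\}$ in $L^2(\Lambda)\oplus L^2(\Lambda')$. By (5) and (6), every $(f,f')\in\Gamma$ satisfies

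$$\|f\|_2^2\le M\big(\|f'\|_2^2+\|Cf\|_2\|f\|_2\big). \tag{8}$$

If $(f,0)\in\Gamma$, then (5) and Lemma 5 with $j=1$ give $f=0$.

We claim that $\|f\|_2\le M\|f'\|_2$ on $\Gamma$. Otherwise there are $(f_m,f_m')\in\Gamma$ with $\|f_m\|_2=1$ and $f'_m\to0$. Every weak limit point has the form $(f,0)\in\Gamma$, so $f_m\to0$ weakly. Then $Cf_m\to0$ in norm, contradicting (8).

The reverse inequality follows in the same way. Both projections of $\Gamma$ are therefore closed, and they are dense by completeness. So there is a bounded linear isomorphism

$$L:L^2(\Lambda')\to L^2(\Lambda),\qquad LP'u=Pu,\qquad L1=1.$$

*Step 2: $L$ is bounded on $L^\infty$.* Let $f'$ be bounded, and put $f=Lf'$. For $g=Pu$ and $q=Pv$, continuity in (5) gives

$$\mathbb E f(\theta_1)g(\theta_2)q(\theta_3)=\mathbb E f'(\theta'_1)\,L^{-1}g(\theta'_2)\,L^{-1}q(\theta'_3).$$

The right side has absolute value at most $M\|f'\|_\infty\|g\|_2\|q\|_2$. So does the error term in (7). By density in $q$,

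$$\|a_3fg\|_2\le M\|f'\|_\infty\|g\|_2.$$

Fatou's lemma extends this to all $g\in L^2$. Since $a_3$ is bounded below, $\|Lf'\|_\infty\le M\|f'\|_\infty$.

We can now replace the factors in (5) one at a time. This gives

$$\mathbb E\prod_nLf'_n(\theta_n)=\mathbb E\prod_nf'_n(\theta'_n) \tag{9}$$

whenever the $f_n'$ are bounded, except possibly for one in $L^2$.

*Step 3: $L$ is sparse.* Let $A_1,\dots,A_{K'+1}\subseteq S'$ be disjoint. The learned model has at most $K'$ slots, so $\prod_{n\le K'+1}\mathbf 1_{A_n}(\theta'_n)=0$.

Since $K'+1+K\le N$, equation (9) and Lemma 5 give $\prod_nL\mathbf 1_{A_n}=0$. Thus, for any finite family of disjoint sets $A$, at most $K'$ of the functions $L\mathbf 1_A$ are nonzero at almost every point.

*Step 4: $L$ preserves disjointness.* Let $A,D\subseteq S'$ be disjoint. Partition them into finitely many sets $A_j,D_l$ of $\Lambda'$-measure at most $\delta$. Put $\alpha_j=L\mathbf 1_{A_j}$ and $\beta_l=L\mathbf 1_{D_l}$.

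Step 2, applied to all signed sums, gives $\sum_j|\alpha_j|\le M$ and $\sum_l|\beta_l|\le M$ almost everywhere. Step 1 gives $\|\alpha_j\|_1,\|\beta_l\|_1\le M\sqrt\delta$. Hence $\sum_j\|\alpha_j\|_2^2\le M$ and $\sum_j\|\alpha_j\|_1^2\le M\sqrt\delta$, and likewise for $\beta$. Also $\sum_{j,l}\|\alpha_j\beta_l\|_1^2\le M\sqrt\delta$. It follows that

$$\sum_{j,l}\|\alpha_j\beta_l\|_2^2\le M,\qquad\sum_{j,l}r(\alpha_j,\beta_l)^2\le M\sqrt\delta.$$

The second bound also holds for $r(\mathbf 1_{A_j},\mathbf 1_{D_l})$.

Apply (9) to the three functions $\mathbf 1_{A_j}$, $\mathbf 1_{D_l}$ and $L^{-1}(\alpha_j\beta_l)$, and expand both sides by (7). The main term on the learned side vanishes, because $A_j\cap D_l=\emptyset$. Summing over $j,l$ and using Cauchy–Schwarz gives

$$\int a_3\Big(\sum_j\alpha_j^2\Big)\Big(\sum_l\beta_l^2\Big)d\Lambda\le M\delta^{1/4}.$$

By Step 3, $(L\mathbf 1_A)^2\le K'\sum_j\alpha_j^2$, and similarly for $D$. Letting $\delta\to0$ yields $L\mathbf 1_A\cdot L\mathbf 1_D=0$.

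*Step 5: $L$ comes from a map of slots.* The functions $L\mathbf 1_A$ and $L\mathbf 1_{A^c}$ have sum one and product zero, so they are indicators. By linearity, Step 4 and continuity, $L$ induces a map of measure algebras that preserves complements and countable unions.

On standard Borel spaces, every such map has the form $A\mapsto\eta^{-1}(A)$ for a Borel map $\eta$ (Sikorski's theorem [12, Thm. 15.9]). Thus $Lf'=f'\circ\eta$.

Since $L$ is an isomorphism, $\eta_\sharp\Lambda$ and $\Lambda'$ are bounded by multiples of each other. A bounded injective Borel function on $S$ lies in the range of $L$, so $\eta$ is injective off a null set. Applying $Pu=(P'u)\circ\eta$ to a countable determining class gives $P_s=P'_{\eta(s)}$ almost everywhere.

Finally, return to the original, unpermuted models. Equation (5) becomes

$$\mathbb E\prod_nP'u_n(\eta(\theta_n))=\mathbb E\prod_nP'u_n(\theta'_n).$$

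Both $\eta(\theta_n)$ and $\theta'_n$ have bounded densities with respect to $\Lambda'$. By density in each factor, $(\eta(\theta_n))_n$ has the law of $\theta'$. Given these fields, both models generate patches with the kernel $P'$. The joint laws with $x$ therefore agree. ∎
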